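\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\ex{\mathbb{E}}\def\R{\mathbb{R}}\def\F{\mathbb{F}}\def\G{\mathbb{G}}\def\HH{\mathbb{H}^2}
\def\vp{\varpi}\def\Del{\Delta}\def\del{\delta}\def\ep{\varepsilon}
\def\cala{\mathcal{A}}\def\calj{\mathcal{J}}\def\cale{\mathcal{E}}
\def\la{\langle}\def\ra{\rangle}\def\wh{\widehat}\def\ol{\overline}
\def\Vd{V^{\rm det}}\def\Vl{V^{\rm lot}}\def\dist{\operatorname{dist}}

\begin{document}
\title{Manufactured volatility in a securities market with\\ cooperative and non-cooperative populations}
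\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study price formation between a cooperative population, run by a central planner, and many price takers whose inventory costs are convex but need not be quadratic. There is no common noise, and only the price takers receive idiosyncratic shocks. For every population ratio, the planner's value converges to that of a mean-field problem in which she may run public lotteries. For one security (or several, under a matching condition on the noise), and under a bound on the price sensitivity of client flows, we prove that lotteries are useless for every admissible convex objective if and only if the inventory costs are quadratic. Otherwise there is a strongly convex objective for which the usual mean-field value is not the limit, and all nearly optimal prices keep a variance of order one. In a noiseless special case with bounded trading rates, the value is given by the viscosity solution of a non-convex Hamilton--Jacobi equation. In a noiseless one-security benchmark, we compute the exact population ratio beyond which lotteries can pay. Above a second explicit ratio, a single coin toss at an explicit date suffices.
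\end{abstract}

\section{Introduction}
In this paper, we ask whether the prices in a large securities market can fluctuate when no market-wide news arrives. One expects the shocks of individual firms to cancel out. We show that a cooperative group of firms can have a strict incentive to prevent this, even when the group itself dislikes price risk.

The theory of mean field games \cite{LL,HMC,CD} has been used to construct prices from the market clearing condition by Gomes \& Sa\'ude \cite{GS} and by Fujii \& Takahashi \cite{FT1,FT2,FT3}. Our starting point is the model of Fujii \cite{Fujii}, where a central planner coordinates one population and the other consists of price takers. For a small enough cooperative population, he proves that the finite-agent equilibrium exists and converges to a mean-field equilibrium whose price depends only on the common noise. He assumes that the marginal inventory costs of the price takers are affine, which makes the planner's problem convex. He also suggests that a large cooperative population may manipulate the price, and asks how the equilibrium loses stability as that population grows.

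We remove the affine assumption. To isolate the effect, we work without common noise, with constant coefficients and a common initial position for the price takers, and with identical cooperative members who receive no private shocks. The mean-field price of \cite{Fujii} is then deterministic. Our results are the following.
\begin{itemize}
\item For every population ratio, the planner's value converges to that of a mean-field problem with public lotteries. If lotteries lower her cost, the variance of nearly optimal finite-agent prices stays away from zero (Theorem~\ref{th-limit}).
\item Fix any population ratio. Under Assumption~\ref{A-rigid}, which for one security only bounds the price sensitivity of client flows, prices become deterministic for every admissible objective of the planner \emph{if and only if} the marginal inventory costs are affine (Theorem~\ref{th-rigid}). The objective that breaks the conclusion depends on the ratio and on the costs.
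\item Without noise, price-sensitive client flows or mark-to-market terms, and with bounded trading rates, the value is given by the viscosity solution of a non-convex Hamilton--Jacobi equation (Theorem~\ref{th-HJ}).
\item In a noiseless one-security benchmark, we find the exact ratio beyond which lotteries can be profitable. Above a second ratio we solve the problem for an arbitrary terminal cost of the price takers: the planner needs at most one coin, tossed at a date announced in advance (Theorem~\ref{th-bench}).
\end{itemize}

Let us describe the closest earlier work. Limits of finite games may carry extra common randomness (Lacker \cite{Lacker2}), and Djete \cite{Djete} proves convergence of principal--agent problems to a limit in which contracts may be random. Bensoussan et al.\ \cite{BHWY} obtain convergence rates for Stackelberg games. In mean-field control of forward equations, extra randomness does not change the value \cite{Lacker1}. Here it does, because a lottery in the future moves the price today. In economics, extrinsic uncertainty is the subject of Cass \& Shell \cite{CS}, and gains from deliberate randomization by a monopolist or a government were found by Newbery \cite{Newbery} and Stiglitz \cite{Stiglitz}. Theorem~\ref{th-HJ} is a continuous-time counterpart of the recursive multiplier method of Marcet \& Marimon \cite{MM}, whose relation to lotteries in discrete time is studied in \cite{CK,SKZ}. To our knowledge, the characterization in Theorem~\ref{th-rigid} and the threshold and explicit solution in Theorem~\ref{th-bench} are new.

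Section~\ref{sec-notation} fixes the notation. Sections~\ref{sec-finite} and \ref{sec-mf} set up the finite-agent and mean-field markets, and Section~\ref{sec-conv} proves the convergence. Section~\ref{sec-rigid} characterizes the quadratic costs, Section~\ref{sec-HJ} derives the Hamilton--Jacobi equation, and Section~\ref{sec-bench} treats the benchmark. Section~\ref{sec-concl} discusses what remains open.

\section{Notations}\label{sec-notation}
The horizon $T>0$ and the number $n$ of securities are fixed. Filtrations are augmented in the usual way.
\begin{itemize}
\item $\HH(\F)$ is the space of $\R^n$-valued $\F$-progressive processes with $\|\alpha\|^2:=\ex\int_0^T|\alpha_t|^2dt<\infty$. Its inner product is $(\cdot,\cdot)$, and $\HH(\F;A)$ is the subset of $A$-valued processes.
\item $\|\cdot\|_2$ is the $\mathbb{L}^2$-norm of a random variable, and $\ex_t$ is the conditional expectation at time $t$.
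\item $\F^N$ is generated by independent $n$-dimensional Brownian motions $B^1,\dots,B^N$.
\item A function is \emph{quadratic} if its gradient is affine. The symbol $\Del$ denotes the difference of a quantity between two solutions.
\item $C$ is a positive constant that may change between lines. It never depends on $N$ or on the filtered space.
\end{itemize}

\section{Price formation in a finite-agent market}\label{sec-finite}
\subsection{Problem for the non-cooperative agents}
Consider one price taker on an arbitrary filtered space. She faces a price $\vp\in\HH$ and an adapted cumulative client order flow $\zeta$, which we measure by $\sup_t\|\zeta_t\|_2$. She chooses a trading rate $\alpha\in\HH$ to minimize
\[
\ex\Bigl[\int_0^T\Bigl(\la\alpha_t,\vp_t\ra+\tfrac12\la\alpha_t,\Lambda\alpha_t\ra-b\la x_t,\vp_t\ra+f(x_t)\Bigr)dt+g(x_T)\Bigr],
\quad x_t=x_0+\int_0^t(\alpha_s+\rho\vp_s)ds+\zeta_t .
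\]
As in \cite{Fujii}, $\Lambda$ is a trading fee, $b$ weights the mark-to-market value of the inventory, and $\rho\vp$ is the reaction of the clients to the price.

\begin{assumption}\label{A1}
{\rm (i)} $x_0\in\R^n$, $\sigma\in\R^{n\times n}$, $\rho,b\ge0$ and the symmetric positive definite matrix $\Lambda$ are constants.
{\rm (ii)} $f$ and $g$ have Lipschitz gradients. The functions $f-\frac{\gamma_f}2|\cdot|^2$ and $g-\frac{\gamma_g}2|\cdot|^2$ are convex, where $\gamma_f\ge0$, $\gamma_g>0$ and $b^2\le2\gamma_f\rho$.
\end{assumption}

Put
\[
\Xi_t:=\nabla g(x_T)+\int_t^T(\nabla f(x_s)-b\vp_s)ds,\qquad y_t:=\ex_t\Xi_t,\qquad \Gamma(\alpha,\vp,\zeta):=\Lambda\alpha+\vp+y .
\]
Then $\Gamma$ is the gradient of the cost in $\alpha$. If two inventories receive the same increments of $\zeta$ after $t$, Fubini's theorem gives
\begin{equation}\label{pairing}
\la\Del x_t,\Del y_t\ra+\ex_t\!\int_t^T\!\la\Del\dot x,\Del y\ra ds
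=\ex_t\Bigl[\la\Del x_T,\Del\nabla g(x_T)\ra+\int_t^T\!\la\Del x,\Del\nabla f(x)-b\Del\vp\ra ds\Bigr].
\end{equation}

\begin{lemma}\label{lem-ind}
Under Assumption~\ref{A1}, there is a unique best response $\wh\alpha(\vp,\zeta)$. The maps $\Gamma$ and $\wh\alpha$ are $C$-Lipschitz, and
\begin{equation}\label{err-ind}
\|\alpha-\wh\alpha(\vp,\zeta)\|\le C\|\Gamma(\alpha,\vp,\zeta)\|\quad\text{for all }\alpha\in\HH .
\end{equation}
For two prices and the same $\zeta$, we have $-((I+\rho\Lambda)\Del\wh\alpha,\Del\vp)\ge C^{-1}\|\Del\vp\|^2$.
\end{lemma}
\begin{proof}
The cost is strongly convex in $\alpha$, and $\Gamma$ is Lipschitz in all its arguments. This gives everything but the last claim. Insert $\Del y=-\Lambda\Del\wh\alpha-\Del\vp$ in \eqref{pairing} at $t=0$. Since
\begin{equation}\label{young}
\gamma_f|x|^2-b|x||v|+\tfrac\rho2|v|^2\ge0\quad\text{for all }x,v\in\R^n,
\end{equation}
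we get $-((I+\rho\Lambda)\Del\wh\alpha,\Del\vp)\ge(\Del\wh\alpha,\Lambda\Del\wh\alpha)+\frac\rho2\|\Del\vp\|^2$. This suffices if $\rho>0$. If $\rho=0$, then $b=0$ and $\|\Del\vp\|\le\|\Lambda\Del\wh\alpha\|+\|\Del y\|\le C\|\Del\wh\alpha\|$.
\end{proof}

The finite market has $N$ price takers and $N_1=\del N$ cooperative agents, all of whom observe $\F^N$. The $j$th price taker has the order flow $\sigma B^j$, so the mean demand is
\[
\cala_N(\vp):=\frac1N\sum_{j=1}^N\wh\alpha(\vp,\sigma B^j).
\]
If the cooperative agents trade at the mean rate $\beta$, the market clears when $\cala_N(\vp)+\del\beta=0$. By Lemma~\ref{lem-ind}, $-(I+\rho\Lambda)\cala_N$ is Lipschitz and strongly monotone on $\HH(\F^N)$. Hence there is a unique clearing price $\Pi_N(\beta)$, and
\begin{equation}\label{err-price}
\|\vp-\Pi_N(\beta)\|\le C\|\cala_N(\vp)+\del\beta\|,\qquad \|\Pi_N(\beta)\|\le C(1+\|\beta\|).
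\end{equation}

\subsection{Problem for the cooperative agents}
A cooperative member who trades at the rate $\beta$ holds $X_t=\int_0^t\beta_sds$. Her cost is
\[
\calj(\beta,\vp):=\ex\Bigl[\int_0^Tf_1(t,X_t,\vp_t,\beta_t)dt+g_1(X_T)\Bigr].
\]
\begin{assumption}\label{A2}
The trading rates lie in a closed convex set $A\subset\R^n$ containing $0$. The function $f_1$ is measurable, and $f_1-\lambda(|\vp|^2+|\beta|^2)$ is convex in $(X,\vp,\beta)$ for some $\lambda>0$. The gradient of $f_1$ in these variables is Lipschitz uniformly in $t$, and $f_1(t,0)$, $\nabla f_1(t,0)$ are bounded. The function $g_1$ is convex with a Lipschitz gradient.
\end{assumption}
We call such a triple $(A,f_1,g_1)$ an \emph{objective}. The planner minimizes the average cost of the members. Replacing all their rates by the mean rate leaves the price unchanged and, by convexity, does not raise this cost. Her problem is therefore
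\[
V_N:=\inf_{\beta\in\HH(\F^N;A)}J_N(\beta),\qquad J_N(\beta):=\calj(\beta,\Pi_N(\beta)).
\]
This makes sense for every $\del>0$, and $\del$ is kept fixed as $N\to\infty$. We call a sequence $(\beta^N)$ \emph{nearly optimal} if $J_N(\beta^N)-V_N\to0$. Exact optimizers need not exist, as Theorem~\ref{th-bench} will show.

The functional $\calj$ is strongly convex, coercive and Lipschitz on bounded sets, uniformly in the filtered space. Comparing with $\beta=0$, we may thus restrict all the minimizations below to $\|\beta\|+\|\vp\|\le C$.

\section{Mean-field problem with lotteries}\label{sec-mf}
Let $(\Omega,\G)$ be any filtered probability space. It describes public information that enters neither the costs nor the client flows. A representative price taker has a Brownian motion $B$ on another space $\Omega'$, and observes $\G\otimes\F^B$ on the product. With $\ex'$ the integration over $\Omega'$, put
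\[
\cala^\G(\vp):=\ex'[\wh\alpha(\vp,\sigma B)],\qquad\vp\in\HH(\G).
\]
As before, the equation $\cala^\G(\vp)+\del\beta=0$ has a unique solution $\Pi^\G(\beta)$, and the analogue of \eqref{err-price} holds. When $\G$ is trivial, we write $\cala$ and $\Pi$. These maps act on $L^2:=L^2(0,T;\R^n)$.

\begin{definition}
A plan is a pair $(\G,\beta)$ with $\beta\in\HH(\G;A)$. Its cost is $\calj(\beta,\Pi^\G(\beta))$. We denote by $\Vl$ the infimum of the cost over all plans, and by $\Vd$ the infimum over plans with trivial $\G$.
\end{definition}
Thus $\Vd$ is the value of the mean-field problem as formulated in \cite{Fujii}, and $\Vl\le\Vd$. A lottery drawn at time $0$ only averages deterministic costs. Any gain must come from lotteries drawn later.

Define the \emph{defect} of an adapted triple $(\alpha,\vp,\beta)$ by $d:=\|\Gamma(\alpha,\vp,\sigma B)\|+\|\ex'\alpha+\del\beta\|$. By \eqref{err-ind} and \eqref{err-price},
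\begin{equation}\label{defect}
\|\vp-\Pi^\G(\beta)\|+\|\alpha-\wh\alpha(\Pi^\G(\beta),\sigma B)\|\le Cd .
\end{equation}

\begin{lemma}\label{lem-brown}
Under Assumptions~\ref{A1} and \ref{A2}, for each $N\ge1$, the infimum of the cost over plans with $\G=\F^N$ equals $\Vl$.
\end{lemma}
\begin{proof}
Fix a plan $(\G,\beta)$ with price $\vp$ and best response $\alpha$. Call a filtration finite if it is trivial at time $0$, consists of finite $\sigma$-fields and changes at finitely many dates. The processes $1_{(s,u]}(t)1_E(\omega)\xi(\omega')$, with $s>0$, $E\in\mathcal G_s$ and $\xi$ measurable for $\mathcal F^B_s$, span a dense subspace of $\HH$. So $(\alpha,\vp,\beta)$ can be approximated by a triple that depends on $\omega$ only through a finite subfiltration $\G'$. By projection, we may take its third component $A$-valued. Its defect in $\G$ is small. Passing to $\G'$ replaces $\Gamma$ by a conditional expectation, so the defect stays small.

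Now reproduce $\G'$ inside $\F^N$. At each date $s$ where $\G'$ changes, draw the next atom with the correct conditional probabilities, using $B^1_s-B^1_{s-h}$. Outside the intervals $[s-h,s]$, the process $\Gamma$ of the copied triple is the same in both filtrations. On these intervals it changes by at most $2\sup_t\|\Xi_t\|_2$ in $\mathbb L^2$. The defect therefore changes by $O(\sqrt h)$, and \eqref{defect} shows that the cost of the new plan is close to the original one.
\end{proof}

\section{Convergence to the mean-field limit}\label{sec-conv}
The planner may correlate the price with all the shocks $B^j$ in an arbitrary way. We need a law of large numbers that is uniform over these choices. It rests on the principle that one public variable cannot be strongly influenced by many independent inputs, which is familiar from \cite{FLP}.

\begin{proposition}\label{prop-lln}
Under Assumption~\ref{A1},
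\[
\ep_N:=\sup_{\vp\in\HH(\F^N)}\|\cala_N(\vp)-\cala^{\F^N}(\vp)\|\longrightarrow0\quad\text{as }N\to\infty .
\]
If $\sigma=0$, then $\ep_N=0$.
\end{proposition}
\begin{proof}
The case $\sigma=0$ is clear. Fix $\eta>0$. Choose a uniform grid $(t_k)$ and a finite-valued map $\chi$ such that $\zeta_t(B):=\sum_{0<t_k\le t}\chi(B_{t_k}-B_{t_{k-1}})$ satisfies $\sup_t\|\zeta_t-\sigma B_t\|_2\le\eta$. The jumps of $\zeta$ are independent, and each has $\mathbb L^2$-norm at most $2\eta$. The path $\zeta$ takes finitely many values $z$, with probabilities $\pi(z)>0$.

Consider the best response to $(\vp,\zeta)$ in the filtration $\F^N\otimes\F^\zeta$. It is a finite family $\alpha^z\in\HH(\F^N)$, where $\alpha_t^z$ depends only on the history of $z$ up to $t$. With the corresponding $x^z$ and $\Xi^z$,
\begin{equation}\label{foc-z}
\Lambda\alpha^z_t+\vp_t+\sum_{z'}\pi_t(z'|z)\,\ex_t\Xi^{z'}_t=0 ,
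\end{equation}
where $\pi_t(\cdot|z)$ is the law of $\zeta$ given that history.

\noindent{\bf First step}: Lipschitz dependence on $z$.
Continue two histories after $t$ with the same random jumps. Then $\Del\dot x=\Del\alpha=-\Lambda^{-1}\Del y$ after $t$, and \eqref{pairing} gives $\ex_t\int_t^T|\Del\alpha|^2ds\le C|\Del x_t||\Del y_t|$. Also $|\Del y_t|^2\le C(|\Del x_t|^2+\ex_t\int_t^T|\Del\alpha|^2ds)$. Hence $|\alpha_t^z-\alpha_t^{z'}|\le C|x_t^z-x_t^{z'}|$. By Gronwall's inequality, almost everywhere,
\begin{equation}\label{lip-z}
|\alpha^z_t-\alpha^{z'}_t|+|\Xi^z_t-\Xi^{z'}_t|\le C\sup_s|z_s-z'_s| ,
\end{equation}
with $C$ independent of $\eta$ and $\vp$.

\noindent{\bf Second step}: Approximate best responses.
Put $Z^j:=\zeta(B^j)$ and fix one path $z^0$. By \eqref{foc-z}, $\Gamma(\alpha^{Z^j},\vp,Z^j)=R^j+S^j$, where
\[
R^j_t:=\sum_z\bigl(\mathbb P(Z^j=z|\mathcal F^N_t)-\pi_t(z|Z^j)\bigr)\ex_t\Xi^z_t,\qquad
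S^j_t:=\sum_z{\rm Cov}_t\bigl(1_{\{Z^j=z\}},\,\Xi_t^z-\Xi_t^{z^0}\bigr).
\]
The two conditional laws in $R^j$ differ only in the law of the next jump, so $\|R^j\|\le C\eta$ by \eqref{lip-z}. Given $\mathcal F_t^N$, the paths $Z^1,\dots,Z^N$ are independent. Bessel's inequality and \eqref{lip-z} then give $\sum_j|S_t^j|^2\le C_\eta$, with $C_\eta$ independent of $N$ and $\vp$. By Lemma~\ref{lem-ind},
\[
\Bigl\|\cala_N(\vp)-\frac1N\sum_j\alpha^{Z^j}\Bigr\|\le C\eta+C_\eta N^{-1/2}.
\]
The same computation applies to the representative agent, for whom the covariance term vanishes by independence. Thus $\|\cala^{\F^N}(\vp)-\sum_z\pi(z)\alpha^z\|\le C\eta$. Finally, let $\pi^N$ be the empirical law of $Z^1,\dots,Z^N$. Then
\[
\frac1N\sum_j\alpha^{Z^j}-\sum_z\pi(z)\alpha^z=\sum_z(\pi^N(z)-\pi(z))(\alpha^z-\alpha^{z^0}),
\]
which has norm at most $C_\eta N^{-1/2}$ by \eqref{lip-z}. Hence $\limsup_N\ep_N\le C\eta$, and $\eta$ was arbitrary.
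\end{proof}

Our first main result identifies the limit of the value.

\begin{theorem}\label{th-limit}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let $\del>0$. Then $|V_N-\Vl|\le C\ep_N\to0$. Moreover, the prices $\vp^N$ of any nearly optimal sequence satisfy
\begin{equation}\label{var-bound}
\liminf_{N\to\infty}\|\vp^N-\ex\vp^N\|\ge C^{-1}(\Vd-\Vl).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{err-price}, $\|\Pi_N(\beta)-\Pi^{\F^N}(\beta)\|\le C\ep_N$ for all $\beta\in\HH(\F^N)$. The first claim follows from Lemma~\ref{lem-brown}.

Put $v_N:=\|\vp^N-\ex\vp^N\|$. Since $\cala^{\F^N}=\cala$ on deterministic prices, we have $\|\cala(\ex\vp^N)+\del\beta^N\|\le\ep_N+Cv_N$. The same bound then holds with $\ex\beta^N$ in place of $\beta^N$, so $\|\Pi(\ex\beta^N)-\ex\vp^N\|\le C(\ep_N+v_N)$. By Jensen's inequality,
\[
\Vd\le\calj(\ex\beta^N,\ex\vp^N)+C(\ep_N+v_N)\le J_N(\beta^N)+C(\ep_N+v_N).
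\]
Let $N\to\infty$.
\end{proof}

\section{Characterization of the quadratic costs}\label{sec-rigid}
We now determine when $\Vl<\Vd$ can occur.
\begin{assumption}\label{A-rigid}
{\rm (i)} $I-\rho\Lambda$ is positive definite. {\rm (ii)} $\sigma\sigma^\top=\kappa\Lambda^{-1}$ for some $\kappa\ge0$.
\end{assumption}
Condition (i) says that a sudden purchase by the planner lowers the inventories of the price takers. Some such condition is needed, since she cannot affect these inventories at all when $\rho\Lambda=I$ and $b=0$. Condition (ii) always holds for $n=1$.

\subsection{Price impact of deterministic order flows}
For $\beta\in L^2$, let $(x,y)$ be the optimal processes of the representative agent at the price $\Pi(\beta)$. Put $Y_t(\beta):=\ex\,\Xi_t$, which is continuous in $t$, and $K:=\del(I-\rho\Lambda)$. The first-order condition and market clearing give
\begin{equation}\label{det-sys}
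\begin{split}
&\Pi(\beta)=\del\Lambda\beta-Y,\qquad \dot Y=-\ex\nabla f(x)-bY+b\del\Lambda\beta,\\
&dx=-\bigl(\Lambda^{-1}(y-Y)+\rho Y+K\beta\bigr)dt+\sigma dB .
\end{split}
\end{equation}
For $m\in\R^n$, define the pulse $h^\ep_m:=-\ep^{-1}K^{-1}m\,1_{[0,\ep]}$.

\begin{lemma}\label{lem-pulse}
Let Assumptions~\ref{A1} and \ref{A-rigid}{\rm (i)} hold. For two deterministic order flows,
\begin{equation}\label{weak-lip}
\sup_t\bigl(\|\Del x_t\|_2+\|\Del y_t\|_2\bigr)\le C\sup_t|\Del X_t| .
\end{equation}
For all small $\ep$, we have $\la m,Y_0(\beta+h_m^\ep)-Y_0(\beta)\ra\ge C^{-1}|m|^2$ for every $\beta\in L^2$ and $m\in\R^n$.
\end{lemma}
\begin{proof}
Denote the two suprema in \eqref{weak-lip} by $S$ and $S_X$. Put
\[
\cale_t:=\ex\Bigl[\gamma_g|\Del x_T|^2+\int_t^T\Bigl(|\Lambda^{-1/2}(\Del y-\Del Y)|^2+\frac\rho2|\Del Y|^2\Bigr)ds\Bigr],
\qquad w:=b\del\Lambda\,\ex\Del x-K\Del Y .
\]
From \eqref{pairing}, \eqref{young} and \eqref{det-sys},
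\begin{equation}\label{energy}
\cale_t\le\ex\la\Del x_t,\Del y_t\ra+\int_t^T\la\Del\beta,w\ra ds .
\end{equation}
Integrating the equations for $x$ and $\Xi$, and using $b^2\le C\rho$, gives $S\le C(\cale_0^{1/2}+S_X)$. By \eqref{det-sys}, the function $w+2b\del\Lambda K\Del X$ is $CS$-Lipschitz in time. The matrix $\Lambda K$ is symmetric, so integration by parts in \eqref{energy} gives $\cale_0\le C(S+S_X)S_X$. This proves \eqref{weak-lip}.

Now let $\Del\beta=h_m^\ep$. Then $S\le C|m|$ and $\|\Del x_\ep-m\|_2\le C\ep|m|$. Integrating $\Del\dot x$ backward from $T$ gives $\|\Del x_\ep\|_2^2\le C\cale_\ep$. By \eqref{energy}, $\cale_\ep\le\la m,\Del Y_\ep\ra+C\ep|m|^2$. Finally, $\Del Y_0=\Del Y_\ep+b\del\Lambda K^{-1}m+O(\ep|m|)$, and $\Lambda K^{-1}$ is positive definite. The second claim follows.
\end{proof}

\begin{proposition}\label{prop-affine}
Under Assumptions~\ref{A1} and \ref{A-rigid}, if $\Pi$ is affine, then $f$ and $g$ are quadratic.
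\end{proposition}
\begin{proof}
By \eqref{det-sys} and continuity in time, $Y_t$, $\ex x_t$ and $\ex\nabla f(x_t)$ are affine in $\beta$ for each $t$. For $\beta=h_m^\ep$, we have $x_\ep\to x_0+m$ in $\mathbb L^2$ as $\ep\to0$. So $m\mapsto\nabla f(x_0+m)$ is a pointwise limit of affine maps, and $f$ is quadratic.

By \eqref{weak-lip}, the same pulse placed on $[T-\ep,T]$ moves $\ex x_T$ by $m+O(\ep|m|)$. Fix a small $\ep$ and let $E$ be the $n$-dimensional space of these terminal pulses. Then $\beta\mapsto\ex x_T$ is an affine bijection from $E$ to $\R^n$. If $\kappa=0$, then $x_T$ is deterministic and $\nabla g(x_T)=Y_T$, so $g$ is quadratic.

Let $\kappa>0$ and $\vp=\Pi(\beta)$. Put $u:=\sigma^{-1}(\alpha+\Lambda^{-1}\vp)$. Up to a constant, the cost of the price taker is $\ex[\frac\kappa2\int|u|^2dt+H(x)]$, where $H(x):=\int(f(x_t)-b\la x_t,\vp_t\ra)dt+g(x_T)$. Let $\mathbb W$ be the Gaussian law of $x$ for $u=0$. Both $H$ and $e^{-H/\kappa}$ are square integrable under $\mathbb W$. The Bou\'e--Dupuis formula \cite{BD,Ust} states that the minimal cost is then $-\kappa\log\int e^{-H/\kappa}d\mathbb W$. The relative entropy of the law of $x$ with respect to $\mathbb W$ is at most $\frac12\|u\|^2$. By the Gibbs variational principle, the optimal law is therefore proportional to $e^{-H/\kappa}\mathbb W$.

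Since $f$ is quadratic, weighting $\mathbb W$ by the running part of $H$ gives a Gaussian law. Its covariance does not depend on $\vp$, and its mean is affine in $\vp$. Hence $x_T$ has a density
\[
Z(\theta)^{-1}\exp\bigl(\la\theta,x\ra-\tfrac12\la x,\Sigma^{-1}x\ra-g(x)/\kappa\bigr),
\]
with a fixed positive definite $\Sigma$ and with $\theta$ affine in $\beta$. As $\ex x_T=\nabla\log Z(\theta)$, the affine map $E\ni\beta\mapsto\theta$ is injective, and hence bijective. So $\nabla\log Z$ is affine. The density is then Gaussian, and $g$ is quadratic.
\end{proof}

\subsection{Existence of a profitable lottery}
\begin{proposition}\label{prop-gap}
Let Assumptions~\ref{A1} and \ref{A-rigid}{\rm (i)} hold. If $\Pi$ is not affine, there is an objective for which $\Vl<\Vd$. We may take $A=\R^n$, with $f_1$ strongly convex in $(X,\vp,\beta)$ and $g_1$ strongly convex.
\end{proposition}
\begin{proof}
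{\bf First step}: Choice of a direction.
Fix a pulse $h^0=h^\ep_m$ as in Lemma~\ref{lem-pulse}, with $m\ne0$. By that lemma, $h^0$ has a neighborhood $\mathcal U$ in $L^\infty$ such that, for all $h\in\mathcal U$,
\begin{equation}\label{nondeg}
Y_0(\beta+sh)\ne Y_0(\beta)\quad(\beta\in L^2,\ s\ne0),\qquad
\int_{t_0}^th_udu\ne0\quad(0\le t_0\le\ep/2,\ t_0<t\le T).
\end{equation}
Suppose that $\Pi$ were affine on every line in $L^\infty$ with direction in $\mathcal U$. Restrict any continuous linear functional of $\Pi$ to a finite-dimensional subspace of $L^\infty$ containing $h^0$. Its second distributional derivative vanishes along an open set of directions, so it is affine. Then $\Pi$ would be affine on $L^\infty$, and on $L^2$ by continuity. Hence there are $\beta\in L^\infty$ and a non-zero multiple $h$ of an element of $\mathcal U$ with
\begin{equation}\label{midpoint}
\tfrac12\bigl(\Pi(\beta+h)+\Pi(\beta-h)\bigr)\ne\Pi(\beta).
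\end{equation}

\noindent{\bf Second step}: A delayed coin.
Reveal a fair sign at time $t_0>0$, and trade at the rate $\beta^\pm:=\beta\pm h1_{(t_0,T]}$. Let $X^\pm$ and $\vp^\pm$ be the position and the price on the two branches, and let $Y^\pm_t$ be the expectation of $\Xi_t$ given the sign. The functions $Y^\pm$ are continuous. Put $\ol Y:=\frac12(Y^++Y^-)$. Then $\del\Lambda\beta^\pm-\vp^\pm$ equals $\ol Y$ before $t_0$ and $Y^\pm$ after $t_0$.

Take the response and the price for the coin revealed at time $0$, and set both to zero on $[0,t_0]$. Together with $\beta^\pm$, they form an adapted triple whose defect tends to $0$ with $t_0$. By \eqref{defect}, $\vp^\pm\to\Pi(\beta\pm h)$ in $L^2$ and $Y^\pm_{t_0}\to Y_0(\beta\pm h)$. Using \eqref{nondeg} and \eqref{midpoint}, fix $t_0\le\ep/2$ so small that
\begin{equation}\label{two-facts}
Y^+_{t_0}\ne Y^-_{t_0},\qquad\tfrac12(\vp^++\vp^-)\ne\Pi(\beta).
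\end{equation}

\noindent{\bf Third step}: The objective.
The paths $z^\pm:=(X^\pm,\vp^\pm,\beta^\pm)$ are bounded and agree before $t_0$. Let $L_0(t,z)$ be the squared distance from $z\in\R^{3n}$ to the segment $[z_t^-,z_t^+]$. It is convex in $z$, with a Lipschitz gradient. We claim that
\[
\iota:=\inf_{\beta'\in L^2}\int_0^TL_0\bigl(t,X'_t,\Pi(\beta')_t,\beta'_t\bigr)dt>0 .
\]
A minimizing sequence is bounded in $L^2$. Along a weakly convergent subsequence, $X'$ converges uniformly, and so does $Y(\beta')$ by \eqref{weak-lip}. By convexity, the infimum is attained at some $\beta'$.

Suppose that $\iota=0$. Then there is a measurable function $s$ with
\[
(X'_t,\Pi(\beta')_t,\beta'_t)=\tfrac12(z_t^++z_t^-)+\tfrac12s_t(z_t^+-z_t^-)\quad\text{a.e.}
\]
The first and third components give $s_t\int_{t_0}^th_udu=\int_{t_0}^ts_uh_udu$ for a.e.\ $t>t_0$. By \eqref{nondeg}, $s$ has a locally absolutely continuous version on $(t_0,T]$, and differentiation shows that it is constant. So $Y(\beta')$ equals $\ol Y$ before $t_0$ and $\ol Y+\frac s2(Y^+-Y^-)$ after $t_0$. But $Y(\beta')$ is continuous, so $s=0$ by \eqref{two-facts}. Then $\beta'=\beta$ and $\Pi(\beta)=\frac12(\vp^++\vp^-)$, which contradicts \eqref{two-facts}. Thus $\iota>0$.

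Take $f_1:=L_0+\eta|z|^2$ and $g_1:=\eta|X|^2$. Then $\Vd\ge\iota$, while the delayed coin costs $O(\eta)$. Choose $\eta>0$ small.
\end{proof}

We can now state the second main result.

\begin{theorem}\label{th-rigid}
Let Assumptions~\ref{A1} and \ref{A-rigid} hold, and fix $\del>0$. The following are equivalent.
\begin{itemize}
\item[\rm (i)] The inventory costs $f$ and $g$ are quadratic.
\item[\rm (ii)] For every objective, $V_N\to\Vd$.
\item[\rm (iii)] For every objective and every nearly optimal sequence, $\|\vp^N-\ex\vp^N\|\to0$.
\end{itemize}
If {\rm (i)} fails, there is a strongly convex objective with $A=\R^n$ for which $\lim_NV_N<\Vd$ and every nearly optimal sequence has $\liminf_N\|\vp^N-\ex\vp^N\|>0$.
\end{theorem}
\begin{proof}
If (i) fails, Propositions~\ref{prop-affine} and \ref{prop-gap} and Theorem~\ref{th-limit} give the last statement. So (ii) and (iii) fail.

If (i) holds, the condition $\Gamma=0$ is linear. Averaging it shows that $\ex\cala_N(\vp)$ and $\cala(\ex\vp)$ both equal the noiseless best response to $\ex\vp$. Hence $\ex\Pi_N(\beta)=\Pi(\ex\beta)$. Strong convexity gives
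\[
J_N(\beta)\ge\Vd+\lambda\|\Pi_N(\beta)-\ex\Pi_N(\beta)\|^2 .
\]
Since $V_N\to\Vl\le\Vd$, both (ii) and (iii) follow.
\end{proof}

\section{A Hamilton--Jacobi equation for the value}\label{sec-HJ}
In this section and the next, we take $\sigma=0$ and $\rho=b=0$. The $B^j$ then serve only as public signals, and $V_N=\Vl$ for every $N$ by Theorem~\ref{th-limit}. This case also describes small noise: by Lemma~\ref{lem-ind} and \eqref{err-price}, a non-zero $\sigma$ changes $\Pi_N(\beta)$ and $V_N$ by $O(|\sigma|)$, uniformly in $N$.

Market clearing now gives $x=x_0-\del X$. Put $F(X):=-\nabla f(x_0-\del X)$ and $P(X):=-\nabla g(x_0-\del X)$. The price of a plan is
\begin{equation}\label{price-p}
\vp_t=p_t+\del\Lambda\beta_t,\qquad p_t:=\ex_t\Bigl[P(X_T)+\int_t^TF(X_s)ds\Bigr].
\end{equation}
Write $L(t,X,\beta,p):=f_1(t,X,p+\del\Lambda\beta,\beta)$. For $r\in\R^n$, define
\[
W(t,X,r):=\inf\ex\Bigl[\int_t^TL(s,X_s,\beta_s,p_s)ds+g_1(X_T)+\la r,p_t\ra\Bigr],
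\]
where the infimum is over plans on $[t,T]$ started from $X_t=X$. Then $\Vl=W(0,0,0)$.

\begin{theorem}\label{th-HJ}
Let Assumptions~\ref{A1} and \ref{A2} hold with $\sigma=0$, $\rho=b=0$, $A$ compact and $f_1$ continuous. Then $W$ is a viscosity solution of
\begin{equation}\label{HJ}
\begin{split}
&\partial_tW+\la r,F(X)\ra+\min_{\beta\in A}\bigl\{\la\beta,\partial_XW\ra+L(t,X,\beta,\partial_rW)\bigr\}=0,\\
&W(T,X,r)=g_1(X)+\la r,P(X)\ra .
\end{split}
\end{equation}
It is the only continuous viscosity solution whose Lipschitz constant in $r$ is $O(1+|X|)$.
\end{theorem}
\begin{proof}
Since $A$ is bounded, every plan started from $X$ has $|X_s|+|p_s|\le C(1+|X|)$. So $W$ has the stated Lipschitz property. Fix $R$, and let $M$ bound $|\partial_pL|$ for $\beta\in A$ and $|X|,|p|\le C(1+R)$. Let $L^*(t,X,\beta,\theta)$ be the convex conjugate of $L$ in $p$. By strong convexity, it is finite, continuous and locally Lipschitz in $X$. Consider the deterministic game with dynamics $\dot X=\beta\in A$ and $\dot r=\theta$, $|\theta|\le M$, and payoff
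\[
\mathcal I(\beta,\theta):=\int_t^T\bigl(\la r_s,F(X_s)\ra-L^*(s,X_s,\beta_s,\theta_s)\bigr)ds+g_1(X_T)+\la r_T,P(X_T)\ra .
\]
Let $\mathcal S$ be the set of non-anticipative maps $\beta\mapsto\vartheta[\beta]$, and put $U:=\sup_{\vartheta\in\mathcal S}\inf_\beta\mathcal I(\beta,\vartheta[\beta])$. We show that $W=U$ for $|X|<R$.

For a plan and an adapted $\theta$, Fubini's theorem gives
\begin{equation}\label{dual}
\ex\,\mathcal I(\beta,\theta)=\ex\Bigl[\int_t^T\bigl(\la\theta_s,p_s\ra-L^*(s,X_s,\beta_s,\theta_s)\bigr)ds+g_1(X_T)+\la r,p_t\ra\Bigr].
\end{equation}
This is at most the cost in the definition of $W$, with equality for $\theta=\partial_pL$. If $\beta$ takes finitely many paths, then $\vartheta[\beta]$ is adapted for each $\vartheta\in\mathcal S$, so that cost is at least $U$. Such $\beta$ are dense in any given filtration, and hence $W\ge U$.

The set $\mathcal S$ is convex, and it is compact in the product of the weak $L^2$-topologies. The map $\theta\mapsto\mathcal I(\beta,\theta)$ is concave and weakly upper semicontinuous. Fan's theorem \cite{Fan} allows us to exchange $\sup$ and $\inf$ for a function that is concave and upper semicontinuous on a compact convex set and affine on another convex set. Thus
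\[
U=\inf_\mu\max_{\vartheta\in\mathcal S}\int\mathcal I(\beta,\vartheta[\beta])\mu(d\beta),
\]
where $\mu$ runs over finitely supported probability measures on controls. Regard $\mu$ as a plan in the filtration generated by its own path. Its process $\theta=\partial_pL$ is a non-anticipative map on the support of $\mu$. Extend it to all controls by following it while the control agrees with some element of the support, and by $0$ afterwards. By \eqref{dual}, the maximum equals the cost of this plan. So $U\ge W$.

By Evans \& Souganidis \cite{ES}, the value $U$ of a game with compact control sets and bounded, uniformly continuous data that are Lipschitz in the state is a continuous viscosity solution of the Isaacs equation with Hamiltonian $\min_\beta\max_\theta$. Our speeds are bounded, so this applies after cutting off the data far away. The Isaacs equation is \eqref{HJ} with $L$ replaced by $L_M:=\max_{|\theta|\le M}(\la\theta,p\ra-L^*)$. A test function touching $W$ at a point with $|X|<R$ has $r$-gradient at most $C(1+R)$, and there $L_M=L$. So $W$ solves \eqref{HJ}.

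For uniqueness, take two solutions in the stated class. On any bounded range of $X$, both solve the equation with $L_M$ once $M$ is large. After rescaling $r$ by $M$, its Hamiltonian is Lipschitz in the gradient with constant $1+\max_A|\beta|$. It is also locally uniformly continuous in $(t,X,r)$, uniformly in the gradient. For such Hamiltonians, comparison holds in cones of that slope \cite[Theorem~III.3.12]{BCD}. The range of $X$ in a cone does not depend on $M$, so the two solutions coincide.
\end{proof}

\begin{remark}
The characteristic system of \eqref{HJ}, with $r_0=0$, is the analogue of the state and adjoint equations of \cite[Section~4]{Fujii}. The action of such a characteristic is the cost of a deterministic plan. So if $\Vl<\Vd$, no characteristic carries the value $W(0,0,0)$. This is possible because the Hamiltonian is concave in $\partial_XW$ and convex in $\partial_rW$. For non-convex Hamiltonians, it is known that viscosity solutions can differ from those built from characteristics; see \cite{Wei}.
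\end{remark}

\section{The critical population ratio in a solvable model}\label{sec-bench}
Let $n=1$, $\sigma=\rho=b=0$, $f=0$ and $A=\R$. The terminal costs $g$ and $g_1$ are arbitrary, subject to Assumptions~\ref{A1} and \ref{A2}. Take
\begin{equation}\label{bench}
f_1=\beta\vp+\frac{\lambda_\beta}2\beta^2+\frac{\lambda_\vp}2(\vp-\ol\vp)^2,\qquad\lambda_\beta,\lambda_\vp>0,\quad\lambda_\beta\lambda_\vp>1 .
\end{equation}
The first two terms are the payment for the securities and a trading fee. The third expresses a price target $\ol\vp$. Put
\begin{gather*}
a:=(\lambda_\beta+2\del\Lambda+\lambda_\vp\del^2\Lambda^2)^{1/2},\qquad c:=\lambda_\vp^{1/2},\qquad D(q):=aq-cTP(q),\\
\Psi(q):=g_1(q)+(1+c^2\del\Lambda+ac)\,qP(q)-c^2\ol\vp\bigl(TP(q)+\del\Lambda q\bigr)+\tfrac12c^2T\ol\vp^2,
\end{gather*}
and $\Phi:=\Psi+D^2/(2T)$. Since $g$ is strongly convex, $\Psi$ grows quadratically. For $k>0$, define $\del_c(k):=\infty$ if $Tk\le\Lambda$, and otherwise
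\[
\del_c(k):=\frac{\Lambda+\sqrt{\Lambda^2+\lambda_\beta\lambda_\vp(T^2k^2-\Lambda^2)}}{\lambda_\vp(T^2k^2-\Lambda^2)} .
\]
Then $\del\le\del_c(k)$ if and only if $cT\del k\le a$.

\begin{lemma}\label{lem-bench}
The cost $J$ of a plan, with $q:=X_T$, is
\begin{align}
J&=\ex\Psi(q)+\tfrac12\|a\beta-cp\|^2\label{J1}\\
&=\ex\Phi(q)+\tfrac12\ex\int_0^T\Bigl(a^2(\beta_t-q/T)^2-c^2(P(q)-p_t)^2\Bigr)dt .\label{J2}
\end{align}
In particular, $\Vd=\min\Phi$. Conversely, let $q$ be a random variable with values $q_-<q_+$, where $D(q_+)<D(q_-)$. Reveal $q$ at the date
\begin{equation}\label{tstar}
t^*:=T-\frac{a\,(q_+-q_-)}{c\,(P(q_+)-P(q_-))}\in(0,T),
\end{equation}
and trade at the rate $\beta_t:=(c\,\ex_tP(q)+\ex D(q)/T)/a$. This plan has $X_T=q$, and its cost is
\begin{equation}\label{coin-cost}
\ex\Psi(q)+\frac{(\ex D(q))^2}{2T}=\ex\Phi(q)-\frac{{\rm Var}\,D(q)}{2T}.
\end{equation}
\end{lemma}
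\begin{proof}
Insert \eqref{price-p} in \eqref{bench} and complete the square. Since $p_t=\ex_tP(q)$, we have $\ex\int\beta p\,dt=\ex[qP(q)]$ and $\ex\int p\,dt=T\ex P(q)$, as in the primal approach of \cite{LS}. This gives \eqref{J1}. Expanding the squares gives \eqref{J2}. For the two-valued $q$, \eqref{tstar} means that
\begin{equation}\label{slope}
c(T-t^*)(P(q)-\ex P(q))=a(q-\ex q).
\end{equation}
Integrating the trading rate gives $aX_T=a\ex q+c(T-t^*)(P(q)-\ex P(q))=aq$. Then $a\beta-cp=\ex D(q)/T$, and \eqref{coin-cost} follows from \eqref{J1}.
\end{proof}

We call this a \emph{one-coin plan}. Its price is constant up to $t^*$, jumps up or down at $t^*$, and is constant afterwards. Our last main result follows.

\begin{theorem}\label{th-bench}
In the model of this section, let $G$ be the least Lipschitz constant of $g'$.
\begin{itemize}
\item[\rm (i)] If $\del\le\del_c(G)$, then $\Vl=\Vd$ for all $\ol\vp$ and $g_1$.
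\item[\rm (ii)] If $\del>\del_c(G)$ and $g$ is not quadratic, then $\Vl<\Vd$ for some $\ol\vp$ and some strongly convex $g_1$.
\item[\rm (iii)] If $\del>\del_c(\gamma_g)$, then for all $\ol\vp$ and $g_1$,
\begin{equation}\label{formula}
\Vl=\max_{r\in\R}\min_{q\in\R}\Bigl\{\Psi(q)+rD(q)-\frac T2r^2\Bigr\},
\end{equation}
and this value is attained by a deterministic plan or a one-coin plan.
\item[\rm (iv)] In {\rm (iii)}, suppose that $\Vl<\Vd$ and that, at the maximizer $r^*$, the inner minimum is attained at exactly two points. Then the finite-agent problem has no optimizer for any $N$. Moreover, take any sequence of finite markets with these data and noise coefficients $\sigma_k\to0$, and strategies whose excess costs over the respective values tend to $0$. Their prices converge in law, in $L^2(0,T)$, to the price of the optimal one-coin plan.
\end{itemize}
\end{theorem}
\begin{proof}
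(i) The variable $P(T\beta_t)$ is known at time $t$. Therefore
\[
\|P(q)-p_t\|_2\le\|P(q)-P(T\beta_t)\|_2\le T\del G\,\|\beta_t-q/T\|_2 .
\]
Since $cT\del G\le a$, \eqref{J2} gives $J\ge\min\Phi$.

(ii) Some chord of $P$ has slope greater than $a/(cT)$. We may assume that $P$ is not affine between its endpoints. Indeed, otherwise we extend the chord slightly past a finite end of the maximal interval on which $P$ is affine. Let $k(q)$ be $P(q)$ minus the affine function through this chord. Let $\mathcal K=[q_-,q_+]$ be the closure of a component of $\{k\ne0\}$ between the endpoints, and let $e=\pm1$ be the sign of $k$ on that component. Then $D(q_+)<D(q_-)$.

For large $M$, take $\ol\vp:=-eM/(c^2T)$, and let $g_1(q)$ be $q^2+M^3\dist(q,\mathcal K)^2$ plus a linear term. Up to a constant,
\[
\Phi(q)=\Phi_0(q)-\ell q+\bigl[eMk(q)+M^3\dist(q,\mathcal K)^2\bigr].
\]
Here $\Phi_0\ge q^2$ is continuous and independent of $M$, and $\ell$ can be chosen freely through the linear term. The bracket vanishes at $q_\pm$ and is at least $-C/M$. It tends to $+\infty$ uniformly outside any neighborhood of $\{q_-,q_+\}$.

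Choose disjoint closed intervals $U_\pm$ around $q_\pm$ with $\max_{U_+}D<\min_{U_-}D$. For $\ell$ in a bounded interval and $M$ large, all minimizers of $\Phi$ lie in $U_-\cup U_+$. Also, $\min_{U_\pm}\Phi\to\Phi_0(q_\pm)-\ell q_\pm$ as $M\to\infty$. On a long enough interval of $\ell$, the difference of these two minima therefore changes sign, and it vanishes for some $\ell$. Then $\Phi$ has a global minimizer in each of $U_\pm$. By \eqref{coin-cost}, a fair coin between them costs less than $\min\Phi$.

(iii) For each $r$, \eqref{J1} can be written as
\begin{equation}\label{J3}
J=\ex\bigl[\Psi(q)+rD(q)\bigr]-\frac T2r^2+\frac12\|a\beta-cp-r\|^2 .
\end{equation}
This proves ``$\ge$'' in \eqref{formula}. Let $r^*$ be the maximizer, and let $Q$ be the compact set of minimizers of $\Psi+r^*D$. The superdifferential of $r\mapsto\min(\Psi+rD)$ at $r^*$ is the convex hull of $D(Q)$, so this hull contains $Tr^*$. Since $cT\del\gamma_g>a$, the function $D$ is strictly decreasing. Hence some $q$ with values in $\{\min Q,\max Q\}$ satisfies $\ex D(q)=Tr^*$. If $q$ is constant, take $\beta=q/T$. Otherwise take the one-coin plan. In both cases $a\beta-cp=r^*$, and \eqref{J3} gives equality.

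(iv) Let $Q=\{q_-,q_+\}$. The law on $Q$ with $\ex D=Tr^*$ is unique, and it is not degenerate because $\Vl<\Vd$. By the $O(|\sigma|)$ estimate at the start of Section~\ref{sec-HJ}, we may take $\sigma_k=0$. Along the sequence, \eqref{J3} and the quadratic growth of $\Psi$ give
\[
\|a\beta-cp-r^*\|\to0,\qquad\|X_T-\wh q\|_2\to0,
\]
where $\wh q$ is a point of $Q$ nearest to $X_T$. In particular, $\ex D(\wh q)\to Tr^*$, so the law of $\wh q$ converges to that of the optimal coin. With errors in $\mathbb L^2$,
\[
a(\wh q-\ex\wh q)=c\int_0^T(p_t-p_0)dt+o(1)=c\int_0^T(T-t)dp_t+o(1).
\]
By \eqref{slope}, the left side also equals $c(T-t^*)(p_T-p_0)+o(1)$. Hence
\begin{equation}\label{concentrate}
\ex\int_0^T(t-t^*)^2\,d\la p\ra_t\to0 .
\end{equation}
It follows that $p_t-\ex P(\wh q)\to0$ for $t<t^*$ and $p_t-P(\wh q)\to0$ for $t>t^*$, boundedly in $\mathbb L^2$. Since $\vp=p+\del\Lambda(cp+r^*)/a+o(1)$, the prices converge as claimed.

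For an exact optimizer, all these errors vanish and the expectation in \eqref{concentrate} is zero. The martingale $p$ is continuous in $\F^N$, so it would be constant. This contradicts the non-degeneracy of $X_T$.
\end{proof}

\begin{example}
Suppose that short positions cost more than long ones: $x_0=0$ and $g(x)=\frac12(\gamma_g(x^+)^2+G(x^-)^2)$ with $G>\gamma_g$. Let $\del>\del_c(\gamma_g)$, $\ol\vp>0$ and $g_1(q)=\frac12q^2-\ell q$. The planner's costs are then linear-quadratic with constant coefficients. The function $\Psi$ is strictly convex and quadratic on each half-line, with a concave kink at $0$. Choose $\ell$ so that its two wells $q_-<0<q_+$ have the same depth. Since $D(q_+)<0<D(q_-)$, we have $r^*=0$. Also $\Vl=\min\Psi<\min\Phi=\Vd$, so {\rm (iv)} applies. The coin selects $q_+$ with probability $D(q_-)/(D(q_-)-D(q_+))$. Here $P$ is convex, and the risk of a short squeeze after $t^*$ supports the price before $t^*$.
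\end{example}

\section{Conclusion and discussion}\label{sec-concl}
In the market studied here, the large population limit of the planner's problem includes public lotteries. Under Assumption~\ref{A-rigid}, quadratic inventory costs are the only ones for which these lotteries can be ignored for every objective. With any other costs, some planner turns the idiosyncratic shocks into price fluctuations of order one. That planner's objective depends on the population ratio, and Theorem~\ref{th-bench}(i) shows that a small ratio can exclude any gain from lotteries once the curvature of her running cost is fixed.

Several problems remain. We have not treated common noise or private shocks to the cooperative members. We do not know whether Assumption~\ref{A-rigid}(ii) can be dropped for $n\ge2$; it was used only to show that $g$ is quadratic. For a fixed $\sigma\ne0$, the analogue of \eqref{HJ} should be posed on a space of probability measures, and the form of the optimal lottery is open.

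\begin{thebibliography}{99}\small
\bibitem{BCD} Bardi, M. and Capuzzo-Dolcetta, I., 1997, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser.
\bibitem{BHWY} Bensoussan, A., Huang, Z., Wang, S. and Yam, S.C.P., 2025, On convergence rates of general $N$-player Stackelberg games to their mean field limits, arXiv:2510.02380.
\bibitem{BD} Bou\'e, M. and Dupuis, P., 1998, A variational representation for certain functionals of Brownian motion, \emph{Ann. Probab.} 26.
\bibitem{CD} Carmona, R. and Delarue, F., 2018, \emph{Probabilistic Theory of Mean Field Games with Applications I--II}, Springer.
\bibitem{CS} Cass, D. and Shell, K., 1983, Do sunspots matter?, \emph{J. Political Economy} 91.
\bibitem{CK} Cole, H. and Kubler, F., 2012, Recursive contracts, lotteries and weakly concave Pareto sets, \emph{Rev. Econ. Dynamics} 15.
\bibitem{Djete} Djete, M.F., 2023, Stackelberg mean field games: convergence and existence results to the problem of Principal with multiple Agents in competition, arXiv:2309.00640.
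\bibitem{ES} Evans, L.C. and Souganidis, P.E., 1984, Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations, \emph{Indiana Univ. Math. J.} 33.
\bibitem{Fan} Fan, K., 1953, Minimax theorems, \emph{Proc. Nat. Acad. Sci. USA} 39.
\bibitem{FLP} Fudenberg, D., Levine, D.K. and Pesendorfer, W., 1998, When are nonanonymous players negligible?, \emph{J. Econ. Theory} 79.
\bibitem{Fujii} Fujii, M., 2023, Equilibrium pricing of securities in the co-presence of cooperative and non-cooperative populations, \emph{ESAIM: COCV} 29.
\bibitem{FT1} Fujii, M. and Takahashi, A., 2022, A mean field game approach to equilibrium pricing with market clearing condition, \emph{SIAM J. Control Optim.} 60.
\bibitem{FT2} Fujii, M. and Takahashi, A., 2022, Strong convergence to the mean field limit of a finite agent equilibrium, \emph{SIAM J. Financial Math.} 13.
\bibitem{FT3} Fujii, M. and Takahashi, A., 2022, Equilibrium price formation with a major player and its mean field limit, \emph{ESAIM: COCV} 28.
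\bibitem{GS} Gomes, D.A. and Sa\'ude, J., 2021, A mean-field game approach to price formation, \emph{Dyn. Games Appl.} 11.
\bibitem{HMC} Huang, M., Malham\'e, R.P. and Caines, P.E., 2006, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6.
\bibitem{Lacker1} Lacker, D., 2017, Limit theory for controlled McKean--Vlasov dynamics, \emph{SIAM J. Control Optim.} 55.
\bibitem{Lacker2} Lacker, D., 2020, On the convergence of closed-loop Nash equilibria to the mean field game limit, \emph{Ann. Appl. Probab.} 30.
\bibitem{LL} Lasry, J.-M. and Lions, P.-L., 2007, Mean field games, \emph{Jpn. J. Math.} 2.
\bibitem{LS} Lucas, R.E. and Stokey, N.L., 1983, Optimal fiscal and monetary policy in an economy without capital, \emph{J. Monetary Econ.} 12.
\bibitem{MM} Marcet, A. and Marimon, R., 2019, Recursive contracts, \emph{Econometrica} 87.
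\bibitem{Newbery} Newbery, D.M.G., 1978, Stochastic limit pricing, \emph{Bell J. Econ.} 9.
\bibitem{SKZ} Shen, C., K\"ubler, F. and Zhou, Z., 2025, Recursive contracts in non-convex environments, preprint.
\bibitem{Stiglitz} Stiglitz, J.E., 1982, Utilitarianism and horizontal equity: the case for random taxation, \emph{J. Public Econ.} 18.
\bibitem{Ust} \"Ust\"unel, A.S., 2014, Variational calculation of Laplace transforms via entropy on Wiener space and applications, \emph{J. Funct. Anal.} 267.
\bibitem{Wei} Wei, Q., 2014, Viscosity solution of the Hamilton--Jacobi equation by a limiting minimax method, \emph{Nonlinearity} 27.
\end{thebibliography}
\end{document}
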